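# An Analysis of Opportunity Costs in Network Revenue Management: Additivity on the Selling Lattice

Claude

*Autonomous unpublished manuscript*

Revenue management systems value a booking by adding up the bid prices of the seats it uses. This can earn nearly optimal revenue, but a revenue guarantee does not show that the sum is the booking's true opportunity cost. We study the opportunity costs of the exact dynamic program on an arbitrary network. Requests are independent and may be nonstationary, fares are bounded, and each period has no request with probability bounded away from zero. Along an optimal sales path, we show that the squared interactions between a given booking and the itineraries sold have an expected sum bounded independently of the network, the capacities and the horizon. When demand and capacity are scaled up together, we prove that opportunity costs become additive on the integer lattice generated by the itineraries that sell, and the legs that have spare seats, in every optimal fluid solution. Near the fluid path we identify their limit, even when the fluid bid prices are not unique. If fares are continuous and the lattice remains complete until departure, we construct bid prices that lose an arbitrarily small multiple of the square root of the scale. Outside an arbitrarily small fraction of the periods, these prices also converge to the true opportunity costs. Without the lattice condition additivity can fail, and limiting opportunity costs are NP-hard to compute.

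(*Opportunity Cost*; *Bid Prices*; *Revenue Management*; *Group Bookings*; *Degeneracy*; *Dynamic Programming*; *Asymptotic Analysis*)

## Introduction and Overview

A bid price has two uses. It is a threshold for accepting forecast demand, and it is a statement of what a seat is worth. The second use matters whenever an airline quotes a group that was not in its forecast. It presumes that the revenue displaced by several seats is the sum of the revenues displaced by each.

Talluri and van Ryzin (1998) justified the first use by proving that suitable bid prices are asymptotically optimal. They also showed that this does not justify the second. Good thresholds can be poor estimates of value, and true opportunity costs can be far from additive. Their discussion (§§3.2, 4.3, 4.4 and 6) leaves three questions.

1. How large are the interactions between bookings, and how can one detect the degenerate cases in which they persist?
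2. When many bid prices are asymptotically optimal, which one measures opportunity cost?
3. Can one set of bid prices both control sales well and value special requests correctly?

Better revenue bounds do not answer these questions. An opportunity cost is a difference of two neighboring values of the dynamic program. An approximation that is accurate to within a constant can still misstate such a difference by a whole fare. We therefore analyze the first and second differences of the exact value function directly.

Under the assumptions of §1, our first result holds at every problem size. Fix a booking of $L$ seats, and record how much each sale of an optimal policy changes its opportunity cost. The expected sum of the squared changes is at most $C^2L^2/\delta$, where $C$ bounds the fares and $\delta$ is a lower bound on the probability of a period without a request (Theorem 1). So an itinerary that sells often can interact only weakly, on average, with any other booking. Theorem 2 turns this into a bound at a given state.

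We then scale demand and capacity by a factor $\theta$. The itineraries that sell and the legs that have spare seats in the fluid problem generate a lattice $\Lambda\subseteq\mathbb Z^m$. Every booking in $\Lambda$ has interactions of order at most $\theta^{-1/4}$. Near the fluid path its opportunity cost converges to a sum of leg prices, which are determined by a Gaussian problem that does not depend on $\theta$ (Theorem 3). No uniqueness of fluid solutions and no regularity of the fare distributions is needed.

When fares are continuous and $\Lambda=\mathbb Z^m$ until departure, these prices also give a control whose loss against the optimal policy is an arbitrarily small multiple of $\sqrt\theta$ (Theorem 4). The lattice condition is easy to test, and it cannot be dropped (§5).

### Related Literature

Bid-price control is due to Simpson (1989) and Williamson (1992). Curry (1992) raised the concern that interaction terms may matter. Many estimates of opportunity cost have since been proposed, including averages of hindsight dual prices (Talluri and van Ryzin 1999), differences of linear programming values (Bertsimas and Popescu 2003), and affine or separable approximations (Adelman 2007, Topaloglu 2009).

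Most of the later theory concerns revenue. For stationary demand, Reiman and Wang (2008) obtain loss $o(\sqrt\theta)$. Jasin and Kumar (2012), Bumpensanti and Wang (2020) and Vera and Banerjee (2021) obtain bounded loss with finitely many fares. Jiang et al. (2025) obtain polylogarithmic loss for a class of continuous fares. We know of no published result that gives the limit of the exact opportunity costs for general networks with nonstationary demand.

Akan and Ata (2009) and Ata and Akan (2015) show that shadow prices form a martingale in models with divisible sales. Pang et al. (2015) show that optimal bid prices drift upward until inventory is nearly exhausted, and the first assertion of Lemma 2 is a version of that fact. Our step is to read the interaction terms off the quadratic variation of this process.

Gaussian corrections to degenerate fluid problems are used by Yan et al. (2025) for restless bandits and by Li et al. (2026) for stationary logit demand. Proposition 1 is a result of that kind, proved here as a tool. Its late correction of the policy follows Reiman and Wang (2008). Identifying a derivative by touching a concave function from below goes back to Benveniste and Scheinkman (1979). The role of the lattice is analogous to that of the group in Gomory's (1965) asymptotic theory of integer programs.

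### Organization of the Paper

Section 1 states the model. Section 2 bounds interactions along an optimal path, and §3 bounds them at a given state. Section 4 derives the limiting opportunity costs and the control. Section 5 treats degenerate networks, and §6 concludes.

## 1. Formulation

We use the model of Talluri and van Ryzin (1998), with time counted backwards. For a vector $x$, we write $|x|$ for the $\ell_1$ norm and $x^+,x^-$ for the positive and negative parts. The $i$th unit vector is $e_i$, and $\mu x$ is an inner product.

There are $m$ legs and $n$ itineraries. Itinerary $j$ uses $a_{ij}$ seats on leg $i$. The columns $A^j$ of $A=[a_{ij}]$ are nonzero vectors of nonnegative integers, and $\|A\|=\sum_{ij}a_{ij}$. Period $t$ brings at most one request, with itinerary $j_t$, seat vector $a_t=A^{j_t}$ and fare $r_t$. If there is no request, $a_t=0$ and $r_t=0$. We assume throughout that:

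- requests in different periods are independent, with known distributions that may depend on $t$;
- all fares lie in $(0,C)$;
- in every period the probability of no request is at least $\delta>0$.

Fare distributions may have atoms unless we say otherwise.

As in the proof of Talluri and van Ryzin's Theorem 1, it is convenient to allow overselling at a penalty of $C$ per seat. For $x\in\mathbb Z^m$ define

$$J_0(x)=-C|x^-|,\qquad J_t(x)=E\max\{J_{t-1}(x),\ r_t+J_{t-1}(x-a_t)\}.\tag{1}$$

We also regard $J_0$ as a concave function on $\mathbb R^m$. The penalty does not change the problem.

**LEMMA 1.** *(a) We have $0\le J_t(x+e_i)-J_t(x)\le C$, with equality on the right if $x_i<0$.*

*(b) For $x\ge0$, $J_t(x)$ is the optimal expected revenue when overselling is forbidden.*

*(c) From $x\ge 0$, simulate any policy for the penalized problem, and accept those of its sales that fit the actual capacity. On every sample path this earns at least the policy's penalized revenue.*

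PROOF. Part (a) holds for $t=0$ and is preserved by (1).

If $x\ge0$ and $a_{ij}>x_i$, then (a) gives $J_{t-1}(x-A^j)\le J_{t-1}(x)-C$. So (1) rejects every request that does not fit, which proves (b).

For (c), charge each refused sale to a leg on which it does not fit. Suppose leg $i$ is charged $q\ge1$ times, the last time for itinerary $j$. Just before that request, the actual capacity of the leg is at most $a_{ij}-1$, and it exceeds the simulated capacity by at least $q-1$. The simulated capacity therefore ends at $-q$ or below. Hence the penalties cover the refused fares. □

**DEFINITION 1.** *For $g,h\in\mathbb Z^m$, the opportunity cost of $g$ is $\Delta_gJ_t(x)=J_t(x)-J_t(x-g)$. The interaction of $g$ and $h$ is*

$$I_t(x;g,h)=\Delta_gJ_t(x)+\Delta_hJ_t(x)-\Delta_{g+h}J_t(x)=\Delta_gJ_t(x)-\Delta_gJ_t(x-h).$$

The vector $g$ need not be a column of $A$, so it can represent a group outside the forecast. The interaction is symmetric in $g$ and $h$. By Lemma 1(a),

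$$-C|g^-|\le\Delta_gJ_t(x)\le C|g^+|,\qquad |I_t(x;g,h)|\le C|g|.\tag{2}$$

A *bid-price control* posts a vector $\mu_t\in\mathbb R^m$ that depends only on the past. It accepts the request of period $t$ if and only if the request fits and $r_t\ge\mu_ta_t$.

## 2. Opportunity Costs Along an Optimal Path

Fix an optimal policy that starts with $k$ periods to go. Let $X_t$ be the capacity at the start of period $t$, let $\mathcal F_t$ be the history at that moment, and let $u_t\in\{0,1\}$ be the decision. Thus $X_{t-1}=X_t-u_ta_t$.

**LEMMA 2.** *For every $g\in\mathbb Z^m$, the process $D_t=\Delta_gJ_t(X_t)$, $t=k,\dots,0$, is a submartingale, and*

$$E\sum_{t=1}^k(D_{t-1}-D_t)^2\le C^2|g|^2.$$

PROOF. The decision $u_t$ is optimal at $X_t$ and is allowed at $X_t-g$. Hence

$$J_t(X_t)=E[r_tu_t+J_{t-1}(X_{t-1})\mid\mathcal F_t],$$
$$J_t(X_t-g)\ge E[r_tu_t+J_{t-1}(X_{t-1}-g)\mid\mathcal F_t].$$

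Subtracting gives $D_t\le E[D_{t-1}\mid\mathcal F_t]$. By (2), $\tilde D_t=D_t+C|g^-|$ lies in $[0,C|g|]$. Therefore

$$E\tilde D_{t-1}^2-E\tilde D_t^2=E(D_{t-1}-D_t)^2+2E[\tilde D_t(D_{t-1}-D_t)]\ge E(D_{t-1}-D_t)^2.$$

Now sum over $t$. □

A sale moves the opportunity cost of $g$ by exactly one interaction term. Since no sale is certain, these terms contribute to the variance that Lemma 2 bounds.

**THEOREM 1.** *For every network, horizon, initial capacity and optimal policy, and every $g\in\mathbb Z^m$,*

$$E\sum_{t=1}^k u_t\,I_{t-1}(X_t;g,a_t)^2\le\frac{C^2|g|^2}{\delta}.$$

PROOF. Put $\zeta_t=u_tI_{t-1}(X_t;g,a_t)$, so that $D_{t-1}=\Delta_gJ_{t-1}(X_t)-\zeta_t$. Given $\mathcal F_t$, we have $\zeta_t=0$ with probability at least $\delta$. By the Cauchy–Schwarz inequality, $E[\zeta_t\mid\mathcal F_t]^2\le(1-\delta)E[\zeta_t^2\mid\mathcal F_t]$. Thus

$$E[(D_{t-1}-D_t)^2\mid\mathcal F_t]\ge\operatorname{Var}(\zeta_t\mid\mathcal F_t)\ge\delta E[\zeta_t^2\mid\mathcal F_t],$$

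and Lemma 2 completes the proof. □

For a booking $g\ge0$, call period $t$ *$p$-open* if, on each leg used by $g$, the policy sells a one-seat local ticket with conditional probability at least $p>0$ given $\mathcal F_t$.

**COROLLARY 1.** *For every $g\in\mathbb Z^m_+$,*

$$E\sum_{t\ p\text{-open}}\Big(\Delta_gJ_{t-1}(X_t)-\sum_ig_i\,\Delta_{e_i}J_{t-1}(X_t)\Big)^2\le\frac{C^2|g|^4}{4\delta p}.$$

PROOF. Write $g=e_{i_1}+\dots+e_{i_L}$, with partial sums $g^{(\ell)}$. The expression in parentheses equals $-\sum_{\ell<L}I_{t-1}(X_t;g^{(\ell)},e_{i_{\ell+1}})$. By Theorem 1, the expected sum of squares of the $\ell$th term over the $p$-open periods is at most $C^2\ell^2/(\delta p)$. Apply Minkowski's inequality. □

Over $k$ open periods, the root-mean-square error from adding exact leg values is therefore $O((pk)^{-1/2})$, whatever the rest of the network looks like. This order cannot be improved. On one leg with one fare and stationary demand, the interaction of two seats is a multiple of a binomial point probability. It has order $k^{-1/2}$ when capacity is near mean demand.

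## 3. Additivity at a Given State

Theorem 1 averages over future states, whereas a special request must be valued at the present state. We pass from one to the other by bounding the value function from below and then from above.

**DEFINITION 2.** *Let $N\ge 1$ be an integer. A vector $a$ is $(N,\varepsilon)$-active at $(k,x)$ if some optimal policy started at $(k,x)$ satisfies one of the following:*

*(i) $a=A^j$, and with probability at least $1-\varepsilon$ it sells itinerary $j$ at least $N$ times;*

*(ii) $a=e_i$, and with probability at least $1-\varepsilon$ it leaves at least $N$ seats empty on leg $i$.*

### 3.1. A Lower Bound in an Active Direction

**LEMMA 3.** *If $a$ is $(N,\varepsilon)$-active at $(k,x)$, there is a number $\pi(x)\in[0,C|a|]$ such that, for every integer $\ell$,*

$$J_k(x+\ell a)-J_k(x)\ge\ell\,\pi(x)-\rho(\ell),\qquad \rho(\ell)=C|a|\Big(\frac{\ell^2}{\sqrt{\delta N}}+\varepsilon|\ell|\Big).\tag{3}$$

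PROOF. Apply Lemma 2 with $g=-\ell a$. For every stopping time $\sigma$,

$$J_k(x+\ell a)-J_k(x)\ge E[J_\sigma(X_\sigma+\ell a)-J_\sigma(X_\sigma)].\tag{4}$$

In case (ii), take $\sigma=0$ and $\pi(x)=0$. If $|\ell|\le N$, the right side is at least $-C\varepsilon|\ell|$. Otherwise it is at least $-C|\ell|\ge-C\ell^2/\sqrt{\delta N}$.

In case (i), draw $\nu$ uniformly from $\{1,\dots,N\}$, independently of the requests. Stop just after the $\nu$th sale of itinerary $j$, or at departure if there is no such sale. The latter event has probability at most $\varepsilon$, so it contributes at least $-C|a|\varepsilon|\ell|$ to (4).

Suppose the sale occurs, in period $t$. Then $\sigma=t-1$ and $X_\sigma=X_t-a$. The bracket in (4) equals

$$\sum_{h=0}^{\ell-1}\Delta_aJ_{t-1}(X_t+ha)\quad(\ell>0),\qquad-\sum_{h=1}^{|\ell|}\Delta_aJ_{t-1}(X_t-ha)\quad(\ell<0).$$

The $h$th summand differs from $\Delta_aJ_{t-1}(X_t)$ by $I_{t-1}(X_t;\mp ha,a)$. Each sale of $j$ is selected with probability at most $1/N$. So Theorem 1 and the Cauchy–Schwarz inequality give

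$$E\big[|I_{t-1}(X_t;\mp ha,a)|;\ \text{the sale occurs}\big]\le\frac{Ch|a|}{\sqrt{\delta N}}.$$

Set $\pi(x)=E[\Delta_aJ_{t-1}(X_t);\text{ the sale occurs}]$, which does not depend on $\ell$. Since $1+\dots+|\ell|\le\ell^2$, we obtain (3). □

### 3.2. Approximate Concavity

The value function of a network need not be concave, but it fails to be midpoint concave by at most a constant.

**LEMMA 4.** *For all $x,y\in\mathbb Z^m$, $\;J_k(x+y)+J_k(x-y)\le2J_k(x)+C\|A\|$.*

PROOF. Run optimal policies from $x+y$ and $x-y$ on the same requests. Define two new policies, both starting from $x$. If the optimal policies agree on a request, both new policies copy them. If they disagree, exactly one new policy accepts. The new policies take turns in doing so, separately for each itinerary.

The two pairs collect the same total fares, and their final states have the same midpoint $z$. For each itinerary, the sales of the new policies differ by at most one. So each new final state is within $\|A\|/2$ of $z$. The terminal values of the new pair sum to at least $2J_0(z)-C\|A\|$. By concavity of $J_0$, those of the optimal pair sum to at most $2J_0(z)$. Each new policy has expected value at most $J_k(x)$, and the claim follows. □

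### 3.3. A Bound on the Interaction Terms

**THEOREM 2.** *Suppose $a$ is $(N,\varepsilon)$-active at time $k$ in each of the states $x$, $x-a$, $x-g$ and $x-g-a$. Then*

$$|I_k(x;a,g)|\le\frac{C\,(11\|A\|+|g|)}{(\delta N)^{1/4}}+4C|a|\varepsilon.$$

PROOF. By (2) we may assume $\delta N\ge1$. Let $z$ be one of the four states and let $\ell\ge1$. Lemma 3 bounds $J_k(z+\ell a)$ from below. Lemma 4, together with Lemma 3 for $-\ell$, bounds it from above. Hence

$$|J_k(z+\ell a)-J_k(z)-\ell\pi(z)|\le\rho(\ell)+C\|A\|.$$

By (2), the increments $J_k(z+\ell a)-J_k(z)$ at two of the states differ by at most $C(|g|+|a|)$. Since $|a|\le\|A\|$, any two of the four states satisfy

$$|\pi(z)-\pi(z')|\le\frac{2\rho(\ell)+C(3\|A\|+|g|)}{\ell}.\tag{5}$$

For $z=x$ and $z=x-g$, Lemma 3 with $\ell=\pm1$ gives

$$\pi(z-a)-\rho(1)\le\Delta_aJ_k(z)\le\pi(z)+\rho(1).\tag{6}$$

Combining (5) and (6), and using $\rho(1)\le\rho(\ell)/\ell$, we get

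$$|I_k(x;a,g)|\le\frac{4\rho(\ell)+C(3\|A\|+|g|)}{\ell}.$$

Take $\ell=\lceil(\delta N)^{1/4}\rceil$, which is at most $2(\delta N)^{1/4}$. □

## 4. An Asymptotic Analysis of Opportunity Costs

We now use the scaling of Talluri and van Ryzin. There are $k$ *stages*, $s=k,\dots,1$, each with its own request distribution and expectation $E_s$. Each stage consists of $\theta$ periods, so period $t$ belongs to stage $\lceil t/\theta\rceil$. From now on $J_t$ is the value function of the scaled problem, and limits are taken as $\theta\to\infty$.

### 4.1. The Fluid Problem and the Selling Lattice

At scaled time $\tau\in[0,k]$, a fraction $\lambda_s(\tau)=\min\{1,(\tau-s+1)^+\}$ of stage $s$ remains. A *rule* $f(j,r)\in[0,1]$ gives the probability of accepting a request. The fluid problem at $(\tau,x)$ is

$$\begin{aligned}v_\tau(x)&=\max_{f_1,\dots,f_k}\Big\{\sum_s\lambda_s(\tau)E_s[rf_s]+J_0\Big(x-\sum_s\lambda_s(\tau)E_s[af_s]\Big)\Big\}\\&=\min_{\mu\in[0,C]^m}\Big\{\mu x+\sum_s\lambda_s(\tau)E_s(r-\mu a)^+\Big\}.\end{aligned}\tag{7}$$

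The equality is the minimax theorem. It applies because $J_0(z)=\min_{\mu\in[0,C]^m}\mu z$ and the attainable vectors of expected revenue and sales form a compact convex set. We call the minimizers *fluid bid prices*.

Fix $x\in\mathbb R^m_+$, optimal rules $f_s$ at $(k,x)$, and a fluid bid price $\mu^*$. The leftover capacity $w=x-\sum_sE_s[af_s]$ is nonnegative, since fares are below $C$. The saddle-point conditions say that $\mu^*w=0$ and that each $f_s$ maximizes $E_s[(r-\mu^*a)f]$. Define the *fluid path* and its remaining revenue by

$$\bar x(\tau)=w+\sum_s\lambda_s(\tau)E_s[af_s],\qquad\bar v(\tau)=\sum_s\lambda_s(\tau)E_s[rf_s].$$

The same rules and price form a saddle point at $(\tau,\bar x(\tau))$, so $v_\tau(\bar x(\tau))=\bar v(\tau)$.

**DEFINITION 3.** *Consider the fluid problem at $(\tau,\bar x(\tau))$. An itinerary sells if it has positive sales in every optimal solution. A leg is slack if it has positive leftover capacity in every optimal solution. The selling lattice $\Lambda_\tau$ is the set of integer combinations of the columns $A^j$ of the itineraries that sell and the vectors $e_i$ of the slack legs. We call these vectors its generators.*

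**LEMMA 5.** *Let $a$ be a generator of $\Lambda_\tau$. There is $c>0$ such that, whenever $t/\theta\to\tau$ and $z/\theta\to\bar x(\tau)$, the vector $a$ is $(\lceil c\theta\rceil,O(\theta^{-1/2}))$-active at $(t,z)$.*

PROOF. Let $\Pi$ be the realized penalized revenue of an optimal policy from $(t,z)$. Let $S$ be its number of sales of the itinerary in question, or its number of empty seats on the leg in question. For a fluid bid price $\mu$ at $(t/\theta,z/\theta)$, put

$$H=\mu z+\sum_{t'\le t}(r_{t'}-\mu a_{t'})^+.$$

Then $\Pi\le H$ on every path, and $EH=\theta v_{t/\theta}(z/\theta)=\theta\bar v(\tau)+o(\theta)$. Following the optimal fluid rules for $(t/\theta,z/\theta)$ earns at least $EH-O(\sqrt\theta)$, because $J_0$ is Lipschitz and consumption has standard deviation $O(\sqrt\theta)$. Hence $E(H-\Pi)=O(\sqrt\theta)$.

Now modify the fluid problem at $(\tau,\bar x(\tau))$ by charging $C$ for each unit counted by $S$. The new maximum is attained. Its maximizer either pays a charge or is suboptimal in (7), so its value is $\bar v(\tau)-2\kappa$ for some $\kappa>0$.

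The modified problem has a dual of the form (7). For an itinerary, its fares are lowered by $C$. For a leg $i$, the range of $\mu_i$ becomes $[-C,C]$. Define $H'$ like $H$, using the modified fares and a minimizer of this dual. Then $\Pi-CS\le H'$ on every path, and $EH'=\theta(\bar v(\tau)-2\kappa)+o(\theta)$. Therefore

$$CS\ge(H-H')-(H-\Pi).$$

By Chebyshev's inequality, $H-H'\ge3\kappa\theta/2$ with probability $1-O(1/\theta)$. By Markov's inequality, $H-\Pi\le\kappa\theta/2$ with probability $1-O(\theta^{-1/2})$. Take $c=\kappa/C$. □

### 4.2. A Gaussian Problem

To identify the limiting prices we need the value function on the scale $\sqrt\theta$. The *deviation* of a state $X$ at time $t$ is

$$Y=\frac{X-\theta\bar x(t/\theta)}{\sqrt\theta}.$$

Let $\xi\in\{0,1\}$ be the random decision made by the rule $f_s$. Let $Z_s$ be a centered normal vector with the covariance of $a\xi$ in stage $s$.

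Let $\alpha_{sj}$ be the essential supremum of the fares of itinerary $j$ that $f_s$ refuses, or $-\infty$ if it refuses none. Let $\beta_{sj}$ be the essential infimum of the fares it accepts, or $+\infty$ if it accepts none. The rule $f_s$ maximizes $E_s[(r-\mu a)f]$ if and only if

$$\alpha_{sj}\le\mu A^j\le\beta_{sj}\quad\text{for all }j.\tag{8}$$

In particular, (8) holds for $\mu^*$. The marginal revenue from changing the sales of stage $s$ by $z\in\mathbb R^n$ is

$$\phi_s(z)=\sum_{j:z_j>0}\alpha_{sj}z_j+\sum_{j:z_j<0}\beta_{sj}z_j.$$

This function is concave, positively homogeneous and superadditive, and $\phi_s(z)\le\mu^*Az$. Define

$$\begin{aligned}W_0(y)&=-C\sum_{i:w_i=0}y_i^-,\\U_s(y)&=\sup_{z\in\mathbb R^n}\{\phi_s(z)+W_{s-1}(y-Az)\},\\W_\tau(y)&=E\,U_s\big(y-\sqrt{\tau-s+1}\,Z_s\big),\qquad s-1<\tau\le s.\end{aligned}\tag{9}$$

By induction these functions are at most $\mu^*y$, and they are finite, concave and $C$-Lipschitz. The recursion is a stochastic linear program with $k$ stages and Gaussian right-hand sides. Its size does not depend on $\theta$.

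**PROPOSITION 1.** *Let $0<\tau\le k$, and let $t/\theta\to\tau$ with $t\le\theta\lceil\tau\rceil$. If the deviation of $x_\theta$ at time $t$ converges to $y$, then*

$$J_t(x_\theta)=\theta\bar v(t/\theta)+\sqrt\theta\,W_\tau(y)+o(\sqrt\theta).$$

PROOF. *Upper bound.* We show by induction on $s=\lceil\tau\rceil$ that

$$J_t(X)\le\theta\bar v(t/\theta)+\sqrt\theta\,W_\tau(Y)+o(\sqrt\theta)$$

uniformly in $X\in\mathbb Z^m$. At $t=0$ this holds without the error term.

Consider any policy in the remaining periods of stage $s$, and draw the fluid decisions $\xi$ alongside its decisions $u$. Let $\sqrt\theta z_j$ be the sum of $u-\xi$ over the requests for itinerary $j$. An added sale earns at most $\alpha_{sj}$, and an omitted sale loses at least $\beta_{sj}$. By superadditivity, the revenue in these periods is at most $\sum r\xi+\sqrt\theta\,\phi_s(z)$.

The deviation at the end of the stage is $Y-\hat Z-Az$, where $\hat Z=\theta^{-1/2}\sum(a\xi-E_s[a\xi])$. The induction hypothesis therefore gives

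$$J_t(X)\le\theta\bar v(t/\theta)+\sqrt\theta\,E\,U_s(Y-\hat Z)+o(\sqrt\theta).$$

By the central limit theorem and boundedness of second moments, $\hat Z$ converges to $\sqrt{\tau-s+1}\,Z_s$ in the Wasserstein-1 distance. Since $U_s$ is Lipschitz, the expectation converges to $W_\tau(Y)$ uniformly in $Y$.

*Lower bound.* Fix a small $\eta>0$ and positive radii $B_s$, and let $M=\lceil\eta\theta\rceil$. In each remaining stage $s$, follow $f_s$ until $M$ periods of the stage remain. Let $Y'$ be the deviation at that time. For a rule $f$, put $d(f)=M\theta^{-1/2}E_s[a(f-f_s)]$. In the last $M$ periods, use a rule that attains

$$\Phi_\theta(Y')=\max_{f:\,|d(f)|\le B_s}\Big\{M\theta^{-1/2}E_s[r(f-f_s)]+W_{s-1}(Y'-d(f))\Big\}.\tag{10}$$

Let $U_s^B$ be the supremum in (9) restricted to $|Az|\le B$. Fix $z$ with $\phi_s(z)$ finite and $|Az|\le B_s$. We can change the probability of selling itinerary $j$ by $z_j\sqrt\theta/M$. This amount tends to zero, so the change can use only fares within $o(1)$ of $\alpha_{sj}$ if $z_j>0$, or of $\beta_{sj}$ if $z_j<0$. Hence $\liminf\Phi_\theta\ge U_s^{B_s}$ pointwise. Also $U_s^B\uparrow U_s$ as $B\to\infty$.

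All these functions are $C$-Lipschitz, so both statements hold uniformly on compact sets. Moreover,

$$U_s(y')-\Phi_\theta(y')\le U_s(y')-W_{s-1}(y')=O(1+|y'|).$$

The vector $Y'$ consists of the initial deviation, a martingale with bounded second moment, and the shifts $d(f)$ of earlier stages. So $E|Y'|^2$ has a bound that depends on the earlier radii, but not on $B_s$, $\eta$ or $\theta$. Given $\gamma>0$, we can therefore choose the radii in chronological order so that, in every stage,

$$E\Phi_\theta(Y')\ge EU_s(Y')-\gamma-o(1).$$

Let $\sqrt\theta\,G_s$ be the revenue earned in stage $s$ minus its fluid value. The last $M$ periods change the deviation by $-d(f)$ plus a noise term of expected norm $O(\sqrt\eta)$. The central limit theorem applies to the earlier periods of the stage as above. Thus

$$E[G_s+W_{s-1}(Y_{\rm end})]\ge E\,W_{\min\{\tau,s\}}(Y_{\rm start})-\gamma-K\sqrt\eta-o(1),$$

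where $Y_{\rm start}$ and $Y_{\rm end}$ are the deviations at the two ends of the stage, and $K$ depends only on $A$ and $C$.

Finally, the deviation $Y_0$ at departure has bounded second moment, so $EJ_0(X_0)=\sqrt\theta\,EW_0(Y_0)-o(\sqrt\theta)$. Summing over the stages, the policy has penalized value at least

$$\theta\bar v(t/\theta)+\sqrt\theta\,\big[W_\tau(y)-k(\gamma+K\sqrt\eta)\big]-o(\sqrt\theta).\tag{11}$$

Since $\gamma$ and $\eta$ are arbitrary, the proof is complete. □

### 4.3. The Limit of the Opportunity Costs

The error in Proposition 1 may be far larger than a fare. Lemma 3 nevertheless lets us differentiate the expansion in the directions of the selling lattice.

**THEOREM 3.** *Let $0<\tau\le k$, let $t/\theta\to\tau$ with $t\le\theta\lceil\tau\rceil$, and let $x_\theta\in\mathbb Z^m$ satisfy $x_\theta/\theta\to\bar x(\tau)$.*

*(a) For every $g\in\Lambda_\tau$ and every $h\in\mathbb Z^m$,*

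$$I_t(x_\theta;g,h)=O(\theta^{-1/4}).$$

*(b) Suppose also that the deviation of $x_\theta$ converges to $y$, and let $\mu$ be any supergradient of $W_\tau$ at $y$. Then $\mu$ is a fluid bid price at $(\tau,\bar x(\tau))$, and*

$$\lim_{\theta\to\infty}\Delta_gJ_t(x_\theta)=\mu g\qquad\text{for every }g\in\Lambda_\tau.$$

*In particular, if $\Lambda_\tau=\mathbb Z^m$, then $W_\tau$ is differentiable and the opportunity cost of every booking $g$ converges to $\nabla W_\tau(y)\,g$.*

PROOF. For a generator, (a) follows from Lemma 5 and Theorem 2, and it also holds at any fixed translate of $x_\theta$. It extends to $\Lambda_\tau$ by the identities

$$I_t(x;g+g',h)=I_t(x;g,h)+I_t(x-g;g',h),\qquad I_t(x;-g,h)=-I_t(x+g;g,h).$$

For (b), let $a$ be a generator. By Lemma 5, inequality (3) holds at $x_\theta$ with $N=\lceil c\theta\rceil$ and $\varepsilon\to0$. Let $\pi$ be a limit point of the bounded sequence $\pi(x_\theta)$. For real $b$, take $\ell=\lfloor b\sqrt\theta\rfloor$ in (3), divide by $\sqrt\theta$, and apply Proposition 1. This gives

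$$b\,\mu a\ \ge\ W_\tau(y+ba)-W_\tau(y)\ \ge\ b\pi-\frac{C|a|}{\sqrt{\delta c}}\,b^2.$$

Letting $b\to0$ from both sides shows that $\pi=\mu a$. So $\pi(x_\theta)\to\mu a$, and in the same way $\pi(x_\theta-a)\to\mu a$. Now (6) gives $\Delta_aJ_t(x_\theta)\to\mu a$. The argument applies to every fixed translate of $x_\theta$, so telescoping extends the limit to all $g\in\Lambda_\tau$.

Every $y$ is the limiting deviation of some sequence. So if $\Lambda_\tau=\mathbb Z^m$, the supergradient is unique everywhere and $W_\tau$ is differentiable.

It remains to show that $\mu$ is a fluid bid price. Fix $s\le\lceil\tau\rceil$. In (9), choose $z$ in stage $s$ and $0$ in the other stages. For all $z$ and $y'$ this yields

$$\phi_s(z)+W_0(y')-K'\le W_\tau(Az+y')\le\mu(Az+y')+K',$$

with a constant $K'$. By homogeneity, $\phi_s(z)\le\mu Az$ and $W_0(y')\le\mu y'$. The first inequality gives (8). The second gives $\mu\in[0,C]^m$ and $\mu w=0$. These are the saddle-point conditions. □

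The theorem also describes what is left when $\Lambda_\tau\ne\mathbb Z^m$. Under the hypotheses of (b), the error $\Delta_hJ_t(x_\theta)-\mu h$ depends, up to $o(1)$, only on the class of $h$ in $\mathbb Z^m/\Lambda_\tau$. This follows from $\Delta_{h+g}J_t(x)=\Delta_hJ_t(x)+\Delta_gJ_t(x-h)$.

### 4.4. Bid Prices for Both Control and Valuation

**THEOREM 4.** *Suppose the fare distributions have no atoms and $\Lambda_1=\mathbb Z^m$. Let the initial capacities $x_\theta\in\mathbb Z^m_+$ have convergent deviations. For every $\gamma>0$ there are bid-price controls, with prices $\mu_t$ and capacities $X_t$, that have both of the following properties.*

*(a) For all large $\theta$, their expected revenue is at least $J_{k\theta}(x_\theta)-\gamma\sqrt\theta$.*

*(b) For every $g\in\mathbb Z^m$,*

$$E\big|\mu_tg-\Delta_gJ_{t-1}(X_t)\big|\to0,$$

*uniformly over the periods $t$ outside the last $\gamma\theta$ periods of each stage.*

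PROOF. Without atoms, the saddle-point conditions determine the fluid rules almost surely. Hence $\Lambda_\tau\supseteq\Lambda_1=\mathbb Z^m$ for all $\tau>0$, and every such $W_\tau$ is differentiable.

Simulate the policy from the proof of Proposition 1 with $\eta<\gamma$, and let $Y_t$ be its deviation. We express its decisions through prices. Before the last $M$ periods of a stage, post

$$\mu_t=\nabla W_{t/\theta}(Y_t).$$

By Theorem 3(b) this price satisfies (8), so it reproduces $f_s$ almost surely.

For the last $M$ periods, problem (10) maximizes a function of the form $R+\psi(b)$ over the compact convex set of pairs $(R,b)=(E_s[rf],E_s[af])$. Here $\psi$ is concave, and it is finite near the feasible point $b=E_s[af_s]$. By the optimality condition for concave maximization (Rockafellar 1970, Theorem 27.4), a maximizer also maximizes $R-\mu b$ over this set for some $\mu\in\mathbb R^m$. Its rule is then $\mathbf 1\{r\ge\mu a\}$ almost surely. Post this $\mu$.

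The resulting control accepts exactly those simulated sales that fit. Lemma 1(c), the bound (11) and Proposition 1 give (a), once the parameters in (11) are small enough.

For (b), take any sequence of admissible periods. Pass to a subsequence on which the stage $s$ is fixed and $t/\theta\to\tau\in[s-1+\gamma,s]$. Every leg is used by some generator of $\Lambda_1$, so $\bar x(\tau)$ is strictly positive. Since $Y_t$ has bounded second moment, the simulated capacity is nonnegative with probability tending to one. On that event it equals the actual capacity.

The gradient $\nabla W_\tau$ is continuous. Theorem 3(b), which holds along every convergent sequence of deviations, therefore shows that $\Delta_gJ_{t-1}(X)-\nabla W_\tau(Y)g\to0$ uniformly over bounded deviations $Y$. Also, $W_{t/\theta}\to W_\tau$ pointwise, so their gradients converge uniformly on compact sets (Rockafellar 1970, Theorem 25.7). The error in (b) thus tends to zero in probability. It is bounded, so it also tends to zero in mean. □

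### 4.5. An Example

Take one leg with $\theta$ seats and two stages. In each period a request for one seat arrives with probability $1/2$. The fare is 100 in the early stage and 300 in the late stage. The fluid solution accepts everything, and every price in $[0,100]$ is a fluid bid price.

From (9), $W_1'(y)=300\,P(Z_1>y)$ and $U_2'=\min\{100,W_1'\}$. The variables $Z_1$ and $Z_2$ have the same distribution. So, with $V$ uniform on $[0,1]$, the true value of a seat at the start converges to

$$W_2'(0)=E\min\{100,\,300V\}=250/3.$$

The usual estimates have other limits. The average hindsight value of a seat tends to 50, because total demand exceeds capacity with probability tending to $1/2$. The probabilistic nonlinear program of Talluri and van Ryzin (1998, §5.2) equates the marginal revenues of two separate allocations. By symmetry its limiting price $p$ solves $p/100+p/300=1$, so $p=75$.

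Nonuniqueness is not confined to this one capacity. For any $x\in(1/2,1)$ the initial fluid bid price is exactly 100. But once the low fare closes, every price in $[0,300]$ is a fluid bid price along the fluid path.

## 5. Degenerate Networks

### 5.1. Detecting Degeneracy

By Theorem 3, persistent interactions require $\Lambda_\tau\ne\mathbb Z^m$. With continuous fares, the generators can be read from any fluid solution. With finitely many fares, they are found by one linear program for each itinerary and leg. Whether they generate $\mathbb Z^m$ is then decided in polynomial time from the Hermite normal form (Kannan and Bachem 1979).

The test is especially simple when each itinerary uses one seat on one or two legs, as in a hub-and-spoke network. Form a graph whose nodes are the legs and whose edges are the connecting itineraries that sell. Then $\Lambda_\tau=\mathbb Z^m$ if and only if every component contains a leg that is slack or whose local itinerary sells. Indeed, one unit vector yields all the others in its component by subtraction along edges. Without one, every generator uses an even number of seats in the component.

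### 5.2. A Converse

**PROPOSITION 2.** *Suppose every leg is used by some itinerary, and the columns of $A$ generate a lattice $\Lambda\ne\mathbb Z^m$. There are a two-stage demand under which every itinerary sells, and capacities $x_\theta=\theta x+O(1)$ with $x>0$, such that*

$$I_{2\theta}(x_\theta+e_i;e_i,e_i)\le-2+o(1)\qquad\text{whenever }e_i\notin\Lambda.$$

PROOF. Let $p=1/(8n)$. In the early stage, itinerary $j$ is requested with probability $p$ at fare $2|A^j|$. In the late stage it is requested with probability $4p$ at fare $|A^j|$. Put $x=2p\sum_jA^j$ and $x_\theta=\lfloor2p\theta\rfloor\sum_jA^j$.

Revenue equals the number of seats sold plus the number sold early. In the fluid problem one can fill the network while accepting all early demand. Every optimal solution therefore does both, and every itinerary sells.

Let $Q$ be the number of seats requested early. From $x_\theta$, accept the first $\lfloor2p\theta\rfloor$ requests for each itinerary. This earns $|x_\theta|+Q$ except with exponentially small probability. Hence $J_{2\theta}(x_\theta)\ge|x_\theta|+EQ-o(1)$.

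The states $x_\theta\pm e_i$ are not in $\Lambda$, so from them at least one seat stays empty. Hence $J_{2\theta}(x_\theta\pm e_i)\le|x_\theta|\pm1-1+EQ$. Combining the three bounds proves the claim. □

Consider a network in which every leg is used. By Theorem 3 and Proposition 2, its opportunity costs are asymptotically additive for all demands under which every itinerary sells if and only if the columns of $A$ generate $\mathbb Z^m$.

### 5.3. The Difficulty of Correcting for Degeneracy

Large capacities do not make the degenerate case easy.

**PROPOSITION 3.** *It is NP-hard to compute $\lim_\theta\Delta_gJ_\theta(x_\theta)$ with error less than $1/2$. This holds on instances where the limit exists, demand is stationary, the fares are 1 and 2, and all capacities are equal and of order $\theta$.*

PROOF. Take a family of triples in $\{1,\dots,q\}$, and let $\nu$ be the largest number of disjoint triples. Computing $\nu$ is NP-hard, by reduction from exact cover by 3-sets (Garey and Johnson 1979).

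Create legs $i$ and $i'$ for each element $i$. There is an itinerary on $\{i,i'\}$ with fare 2, and an itinerary on the unprimed legs of each triple with fare 1. Each of the $n$ itineraries is requested with probability $p=1/(2n)$. Every leg has $B=\lfloor p\theta/2\rfloor$ seats. Let $g$ use one seat on each primed leg.

Suppose first that demand is unlimited. With full capacity the best revenue is $2qB$, since an unprimed seat earns at most 2. After $g$ is removed, at most $B-1$ tickets can be sold on $\{i,i'\}$. If two sold triples contain $i$, dropping one and adding a ticket on $\{i,i'\}$ is feasible and gains 1. So the triples in an optimal plan are disjoint, and the best revenue is $2q(B-1)+\nu$.

Both plans can be carried out online except with exponentially small probability. Hence $\Delta_gJ_\theta(x_\theta)\to2q-\nu$. □

## 6. Conclusions

Adding leg values is justified by the uncertainty of the sales themselves. An opportunity cost has bounded total variance along an optimal path, and each uncertain sale contributes its squared interaction to that total. Itineraries that sell often therefore interact weakly with every other booking. When they generate all integer vectors, every fixed booking has an asymptotically additive value, whether or not it was forecast. Near the fluid path, the leg values are determined by the variance and the order of demand, through (9).

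Several questions remain. The mean-square rate in §2 has the best possible order, but we do not know whether the exponent $1/4$ in Theorem 2 does. We give no efficient algorithm for (9) when the number of stages is large. Finally, we have shown that the nonadditive part of an opportunity cost depends only on the class of the booking modulo the selling lattice, but we have not computed it. Proposition 3 rules out a general efficient method unless P = NP. Networks with two-leg itineraries may still admit one.
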